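\documentclass{article}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}

\newcommand{\La}{\mathcal{L}_\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pz}{P_{\mathbf z}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\jfd}[1]{\mathrm{JD}_{#1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ph}{\varphi}
\newcommand{\pf}{\smallskip\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bf Global Convergence of Dual-Objective\\ Generative Adversarial Networks and an\\ Exponential Separation Between Generator Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
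\maketitle

\begin{abstract}
Simultaneous gradient training of a dual-objective generative adversarial network (GAN) is analyzed in function space, with a gradient penalty on the discriminator's logit and without assuming that the discriminator is ever optimal. Under one-sided label smoothing and an explicit exp-concavity condition on the generator loss, it is shown that training converges exponentially fast from every smooth initial density. The condition involves neither the data distribution nor the dimension. For VanillaGAN, $(1,\alpha)$-GAN and shifted L$k$GAN, a suitable label meets it for any learning rates and any positive penalty weight. It is also shown that the loss has an exponential effect on training time. On a simple problem in dimension $d$, these systems make essentially no progress before time $e^{d/100}$, whereas a new generator loss from the same class converges in time $O(d^3\log d)$ with the same hyperparameters. Finally, without label smoothing, every loss converges under a sufficiently strong penalty, and VanillaGAN has a convergent global weak solution for all learning rates and all positive penalty weights.
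\end{abstract}

\section{Introduction}
A generative adversarial network (GAN)~\cite{goodfellow} learns a data density $p$ by training two models against each other. A generator $G$ turns noise into samples with density $q$, and a discriminator $D$ scores how likely a sample is to be real. Since training is often unstable, many replacements for the original (VanillaGAN) loss have been proposed, including $f$-GAN~\cite{nowozin}, Least Squares GAN~\cite{mao}, Least $k$th order GAN (L$k$GAN)~\cite{bhatia}, $\alpha$-GAN~\cite{kurri} and $(\alpha_D,\alpha_G)$-GAN~\cite{welfert}.

Veiner, Alajaji and Gharesifard~\cite{veiner} placed several of these systems in one family, $\La$-GAN, whose generator uses a symmetric class probability estimation (CPE) loss $\La$. They proved that, at the optimal discriminator, the generator's objective is a Jensen-$f_\alpha$-divergence up to constants. This identifies $q=p$ as the target for a whole class of losses. It leaves open whether training reaches the target when the discriminator is learned at the same time, and whether one loss reaches it faster than another. In~\cite{veiner} these questions are studied by experiment.

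One line of convergence theory keeps the discriminator optimal at all times. Huang and Zhang~\cite{huang} proved $L^1$ convergence of the resulting VanillaGAN flow, and Yi \textit{et al.}~\cite{yi} showed that the Kullback-Leibler (KL) divergence then decreases for any monotone generator loss. Kodali \textit{et al.}~\cite{kodali} do not need an optimal discriminator, but their argument applies to the convex-concave formulation of the game. That structure is lost when the generator moves its samples by gradient descent.

A second line treats simultaneous training near equilibrium. Nagarajan and Kolter~\cite{nagarajan} proved local stability, and Mescheder \textit{et al.}~\cite{mescheder} proved local convergence under the now standard $R_1$ gradient penalty, a simplification of the penalty in~\cite{roth}. The work closest to ours is that of Khrulkov \textit{et al.}~\cite{khrulkov}. They linearized training in function space, with and without this penalty, and found that the local rate is governed by the Poincar\'e constant of the data. Global results are known for special generator classes (e.g.,~\cite{lei}), while the related mean-field Langevin descent-ascent flow can oscillate~\cite{mourrat}.

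Our objective is a global theory for the nonlinear dual-objective dynamics whose zero-sum linearization appears in~\cite{khrulkov}. The discriminator has a sigmoid output and an $R_1$ penalty of weight $\gamma$ on its logit, as in the algorithms of~\cite{veiner}. Real samples carry a label $\beta\le1$; taking $\beta<1$ is one-sided label smoothing~\cite{salimans}. The ratio of the generator's learning rate to the discriminator's is $\eta$. We prove three results.
\begin{itemize}
\item If $\beta<1$ and the generator loss is $(\eta/\gamma)$-exp-concave in the logit on the range $D\le\beta$, then training converges globally and exponentially (Theorem~\ref{thm:main}). The rate depends on the data only through its Poincar\'e constant and the initial density ratio. For VanillaGAN the condition is $\beta<\gamma/(\gamma+\eta)$.
\item The loss $\La(0,\hat y)=1/\log(1/\hat y)$ needs a training time that is only polylogarithmic in the initial density ratio (Corollary~\ref{cor:rlog}). In high dimension it can be exponentially faster than each of the three generator loss families treated in~\cite{veiner} (Theorem~\ref{thm:sep}).
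\item For $\beta=1$, every loss converges once $\gamma$ is large enough, and VanillaGAN has a convergent weak solution for all $\eta,\gamma>0$ (Theorem~\ref{thm:one}).
\end{itemize}
To our knowledge, these are the first global convergence results for these dynamics. Like the equilibrium results of~\cite{goodfellow,veiner}, they concern exact expectations and unrestricted function classes.

The main tool is a Lyapunov function that does not require the game to be zero-sum. It is the KL divergence plus $\eta/\gamma$ times a classification risk of the current discriminator, measured with the \emph{generator's} loss. It rests on a cancellation along sample paths, which we adapt from the effective viscous flux argument for compressible fluids (see~\cite{vaigant}).

Section~\ref{sec:prelim} defines the losses and the dynamics. Section~\ref{sec:main} proves the main theorem and applies it to specific GANs. Section~\ref{sec:compare} compares the losses, Section~\ref{sec:one} removes label smoothing, and Section~\ref{sec:concl} concludes.

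\section{Preliminaries}\label{sec:prelim}
Let $\X=(\mathbb R/2\pi\mathbb Z)^d$ with Lebesgue measure $\mu$, and let $p$ be a smooth, strictly positive density on $\X$. Smooth always means $C^\infty$. We write
\[
\av{f}=\int_\X f\,p\,d\mu,\qquad \Var f=\av{f^2}-\av{f}^2,\qquad \Delta_pf=\Delta f+\nabla\log p\cdot\nabla f,
\]
so that $\av{f\Delta_pg}=-\av{\nabla f\cdot\nabla g}$. The Poincar\'e constant $\lambda>0$ is the largest number such that $\lambda\Var f\le\av{|\nabla f|^2}$ for all smooth $f$. For a density $q$ we set $r=q/p$. Then $\kl(q\|p)=\av{\Phi(r)}$, where $\Phi(r)=r\log r-r+1$. The letter $C$ denotes positive constants that may change from line to line.

A symmetric CPE loss is determined by the function $\ell(y)=\La(0,y)=\La(1,1-y)$. We always assume that $\ell$ is smooth on $(0,1)$ with $\ell'>0$. With $\sigma$ the sigmoid, we write $D=\sigma(\ph)$ and
\[
h(\ph)=\ell(\sigma(\ph)),\qquad c(\ph)=h'(\ph)=D(1-D)\,\ell'(D)>0.
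\]

\begin{definition}
The loss $\La$ is \textbf{admissible} if $\ell\ge0$ and $y\mapsto y\La(1,y)$ is concave on $(0,1)$. Its \textbf{Jensen-$f_\alpha$-divergence}~\cite{veiner} is
\[
\jfd{f_\alpha}(p\|q)=\int_\X\frac{p+q}{4}\left(f_\alpha\Big(\frac{2p}{p+q}\Big)+f_\alpha\Big(\frac{2q}{p+q}\Big)\right)d\mu,
\]
where $f_\alpha(s)=s\big(\ell(\tfrac12)-\La(1,\tfrac s2)\big)$, extended continuously to $[0,2]$.
\end{definition}
This is the concave case of the class in~\cite{veiner}, and it contains all the examples worked out there.

\begin{lemma}\label{lem:loss}
The function $y\La(1,y)$ is concave iff $c'\le c$ on $\mathbb R$. If $\La$ is admissible, there is a constant $C$, depending only on $\La$, such that
\[
\jfd{f_\alpha}(p\|q)\le C\av{(\sqrt r-1)^2}\le C\,\kl(q\|p).
\]
\end{lemma}
\pf
Differentiating $c$ gives
\begin{equation}\label{eq:conc}
c'-c=D^2(1-D)\big[(1-D)\ell''(D)-2\ell'(D)\big],
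\end{equation}
and the bracket is the second derivative of $y\ell(1-y)$ at $y=1-D$. Next, $f_\alpha$ is bounded, is smooth near $1$ and vanishes at $1$. Hence $f_\alpha(1+s)+f_\alpha(1-s)\le Cs^2$ for $|s|\le1$. Take $s=(p-q)/(p+q)$ and use $(p-q)^2/(p+q)\le2(\sqrt p-\sqrt q)^2$ and $(\sqrt r-1)^2\le\Phi(r)$.
\qed

We describe the discriminator loss by a smooth weight $\omega:(0,1)\to(0,\infty)$. Its partial losses $\psi_0,\psi_1$ satisfy $\psi_0'(y)=\omega(y)/(1-y)$ and $\psi_1'(y)=-\omega(y)/y$. Cross-entropy is $\omega\equiv1$ and least squares is $\omega(y)=y(1-y)$. For $\beta\in(0,1]$ and $\gamma>0$, the two objectives are
\begin{align*}
V_D&=-\E_p\big[\beta\psi_1(D)+(1-\beta)\psi_0(D)\big]-\E_q[\psi_0(D)]-\frac\gamma2\E_p\big[|\nabla\ph|^2\big],\\
V_{\La,G}&=-\E_p[\La(1,D)]-\E_{\mathbf z\sim\Pz}\big[\La(0,D(G(\mathbf z)))\big].
\end{align*}
Without the penalty, $V_D$ is maximized at $\beta p/(p+q)$. For $\beta=1$ it is therefore canonical in the sense of~\cite{veiner}.

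The logit $\ph$ ascends $V_D$ in $L^2(p)$ at unit rate. The map $G$ descends $V_{\La,G}$ in $L^2(\Pz)$ at rate $\eta>0$, which means that $\partial_tG=v(G)$ with $v=\eta\nabla[h(\ph)]$. This gives the following system.

\begin{definition}
The \textbf{$\La$-GAN training dynamics} are
\begin{align}
\partial_t\ph&=\gamma\Delta_p\ph+\omega(D)\big(\beta-(1+r)D\big),\label{eq:D}\\
\partial_tq+\operatorname{div}(qv)&=0,\qquad v=\eta\,c(\ph)\nabla\ph,\label{eq:G}
\end{align}
started from a smooth logit $\ph_0$ and a smooth probability density $q_0\ge0$.
\end{definition}
The density $q_0$ may vanish on open sets, so the initial generator may miss entire modes. Throughout, we set $\kappa=\eta/\gamma$ and use the following functions of $\ph$:
\[
u=\frac\beta D-1,\qquad w=\beta e^{-\ph}=u+1-\beta,\qquad b=\omega(D)D=\frac{\beta(1-D)\,\omega(D)}{w}.
\]
Thus $u'=-w$, and the last term of~\eqref{eq:D} is $F\coloneqq b(u-r)$. One can view $u$ as the discriminator's current estimate of $r$.

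The next lemma is proved in Appendix~\ref{app}. The case $\delta>0$ is needed only in Section~\ref{sec:one}.

\begin{lemma}\label{lem:wp}
Let $\delta\ge0$ and replace the right-hand side of the continuity equation in~\eqref{eq:G} by $\delta q(1-r^3)$. The system has a unique smooth solution on a maximal interval $[0,T^*)$, and $q\ge0$. For $T<\infty$ and $t<\min\{T,T^*\}$,
\begin{equation}\label{eq:grad}
\|\nabla\ph(t)\|_\infty\le C_T\Big(1+\sup_{s\le t}\|F(s)\|_\infty\Big).
\end{equation}
If $T^*<\infty$, then $\|\ph\|_\infty+\|r\|_\infty$ is unbounded on $[0,T^*)$.
\end{lemma}

\section{Main Results}\label{sec:main}
Let $\ph_*=\sigma^{-1}(\beta/2)$ be the equilibrium logit, so that $u(\ph_*)=1$.

\begin{definition}
The \textbf{training energy} of the pair $(q,\ph)$ is
\[
\cE=\kl(q\|p)+\kappa\Big(\E_q[h(\ph)-h(\ph_*)]+\E_p[g(\ph)]\Big),\qquad g(\ph)=-\int_{\ph_*}^{\ph}c(\tau)u(\tau)\,d\tau.
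\]
\end{definition}
The term multiplying $\kappa$ is a classification risk. Generated samples are charged the generator's loss $h$, and $g$ is chosen so that the risk is minimized at $u=r$.

\begin{lemma}\label{lem:id}
Along a smooth solution of \eqref{eq:D}--\eqref{eq:G}, the weighted ratio $\xi=re^{\kappa h(\ph)}$ satisfies
\begin{equation}\label{eq:xi}
(\partial_t+v\cdot\nabla)\xi=\xi\Big[\kappa cb(u-r)-\eta(c'-\kappa c^2)|\nabla\ph|^2\Big].
\end{equation}
Moreover,
\begin{equation}\label{eq:diss}
-\frac{d\cE}{dt}=\kappa\av{cb(r-u)^2}+\eta\av{\big[r(c'-\kappa c^2)+cw-c'u\big]|\nabla\ph|^2}.
\end{equation}
\end{lemma}
\pf
Equations \eqref{eq:G} and \eqref{eq:D}, with $\kappa\gamma=\eta$, give
\begin{align*}
(\partial_t+v\cdot\nabla)r&=-r\big(\eta c\Delta_p\ph+\eta c'|\nabla\ph|^2\big),\\
(\partial_t+v\cdot\nabla)\,\kappa h(\ph)&=\eta c\Delta_p\ph+\kappa cb(u-r)+\eta\kappa c^2|\nabla\ph|^2.
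\end{align*}
The second derivatives cancel in the equation for $\xi$, which proves~\eqref{eq:xi}. Since $\cE=\E_q[\log\xi]+\kappa\av{g(\ph)}-\kappa h(\ph_*)$, we obtain
\begin{align*}
\frac{d\cE}{dt}&\overset{(a)}=\av{r\big[\kappa cb(u-r)-\eta(c'-\kappa c^2)|\nabla\ph|^2\big]}-\kappa\av{cu\big(\gamma\Delta_p\ph+b(u-r)\big)}\\
&\overset{(b)}=-\kappa\av{cb(r-u)^2}-\eta\av{r(c'-\kappa c^2)|\nabla\ph|^2}+\eta\av{(c'u-cw)|\nabla\ph|^2},
\end{align*}
where:
\begin{itemize}
\item (a) uses \eqref{eq:xi} and \eqref{eq:D}, together with the facts that the flow of $v$ carries $q_0$ to $q_t$ and that $\xi>0$ on every path starting in $\{q_0>0\}$;
\item (b) is an integration by parts, with $(cu)'=c'u-cw$.\qed
\end{itemize}

We next compare $\cE$ with the KL divergence and with the terms in~\eqref{eq:diss}.

\begin{lemma}\label{lem:coer}
Let $q$ be a probability density with $r\le R$. Suppose that $\kappa c\le\theta\le1$ on an interval containing $\ph_*$ and the range of $\ph$. Then, for an absolute constant $C_0$,
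\[
(1-\theta)\kl(q\|p)\le\cE\le C_0\log(e+R)\av{\frac{(r-u)^2}{w}+\frac{w|\nabla\ph|^2}{\lambda}}.
\]
\end{lemma}
\pf
Put $\bar\beta=1-\beta$. The substitution $s=u(\tau)$, for which $ds=-(s+\bar\beta)\,d\tau$, gives
\[
\cE=\av{\Phi(r)+J},\qquad J=\kappa\int_{\ph_*}^\ph c(\tau)\big(r-u(\tau)\big)d\tau=\int_1^u\kappa c\,\frac{s-r}{s+\bar\beta}\,ds.
\]
In this oriented integral, negative contributions come only from $s$ between $1$ and $r$. Positive contributions come only from $s$ between $r$ and $u$. Therefore
\begin{align*}
J&\ge-\theta\int_1^r\frac{r-s}{s}\,ds=-\theta\,\Phi(r),\\
J&\le\int_r^u\frac{s-r}{s+\bar\beta}\,ds=w\,\Phi\Big(\frac{r+\bar\beta}{w}\Big)\le\frac{(r-u)^2}{w},
\end{align*}
where the last step uses $\Phi(s)\le(s-1)^2$. The first line proves the lower bound.

It remains to bound $\av{\Phi(r)}$. Let $y=\sqrt{r+\bar\beta}$ and $y_0=\sqrt{1+\bar\beta}$. Examining $r\to0$, $r\to1$ and $r\to\infty$ shows that $\Phi(r)\le C\log(e+r)(r-1)^2/(r+1)$ with $C$ absolute. As $(y+y_0)^2\le6(r+1)$, we get $\Phi(r)\le C\log(e+R)(y-y_0)^2$. Since $\av{y^2}=y_0^2$,
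\[
\av{(y-y_0)^2}=2y_0(y_0-\av y)\le2\Var y\le4\av{(y-\sqrt w)^2}+4\Var\sqrt w .
\]
Finally, $(y-\sqrt w)^2\le(y^2-w)^2/w=(r-u)^2/w$, and the Poincar\'e inequality gives $4\Var\sqrt w\le\av{w|\nabla\ph|^2}/\lambda$.
\qed

We can now state the global convergence theorem. Its hypothesis~\eqref{eq:ec} says that $e^{-\kappa h}$ has a negative second derivative. This is a strict form of $\kappa$-exp-concavity, a standard notion in online learning~\cite{cesa}.

\begin{theorem}\label{thm:main}
Let $\La$ be admissible, let $\omega$ be any weight, and let $\beta\in(0,1)$ satisfy
\begin{equation}\label{eq:ec}
\frac\eta\gamma\,c(\ph)^2<c'(\ph)\qquad\text{whenever }\sigma(\ph)\le\beta.
\end{equation}
Then for every $d$, every $p$, and all smooth initial data with $D_0\le\beta$, the dynamics \eqref{eq:D}--\eqref{eq:G} have a unique global smooth solution. With $R=e^{\kappa\ell(\beta)}\max\{\|r_0\|_\infty,\|u(\ph_0)\|_\infty\}$, it satisfies
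\begin{equation}\label{eq:bounds}
q_t\le R\,p,\qquad\frac{\beta}{1+R}\le D_t\le\beta,
\end{equation}
and
\begin{equation}\label{eq:rate}
\kl(q_t\|p)\le\frac{\cE(0)}{1-\theta}\,e^{-\rho t},\qquad\rho=\frac{m\,\min\{\eta/\gamma,\ \eta\lambda\}}{C_0\log(e+R)}.
\end{equation}
Here $\theta=\kappa c(\sigma^{-1}(\beta))<1$ and
\begin{equation}\label{eq:m}
m=\min_{\frac{\beta}{1+R}\le D\le\beta}\ \min\Big\{\beta(1-D)\,\omega(D)\,c,\ \ c-\frac uw\,c'\Big\}>0.
\end{equation}
In particular, $\jfd{f_\alpha}(p\|q_t)\to0$ exponentially fast. Moreover, $D_t\to\beta/2$ in $L^2(p)$, and $G_t$ converges in $L^2(\Pz)$ to a generator whose output has density $p$.
\end{theorem}
\pf
Let $I=(-\infty,\sigma^{-1}(\beta)]$. By \eqref{eq:ec} and Lemma~\ref{lem:loss}, $c$ is increasing on $I$ and $\kappa c<c'/c\le1$ there. Hence $\kappa c\le\theta<1$ on $I$. Also $0\le u<w$ on $I$, so $c-c'u/w\ge c(1-u/w)>0$. This shows that $m>0$.

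\emph{Step 1: uniform bounds.} At a spatial maximum of $\ph$ with $D>\beta$, equation~\eqref{eq:D} gives $\partial_t\ph<0$. Thus $\ph$ stays in $I$. The function $\Xi=ue^{\kappa h}$ is strictly decreasing on $I$, because $\Xi'=e^{\kappa h}(\kappa cu-w)<0$. Note that $u-r$ has the same sign as $\Xi(\ph)-\xi$.

Fix $\epsilon>0$. We claim that $\max\{\xi,\Xi(\ph)\}<R+\epsilon(1+t)$ on $[0,T^*)\times\X$. This holds at $t=0$. At a first point of equality, the larger of the two functions has a spatial maximum, and its time derivative is at least $\epsilon$. There are two cases.
\begin{itemize}
\item If $\xi\ge\Xi(\ph)$ at that point, then $r\ge u$ and $\nabla\xi=0$. By \eqref{eq:xi} and \eqref{eq:ec}, $\partial_t\xi\le0$.
\item If $\Xi(\ph)\ge\xi$ at that point, then $u\ge r$ and $\ph$ has a spatial minimum. By \eqref{eq:D}, $\partial_t\ph\ge0$, so $\partial_t\Xi(\ph)\le0$.
\end{itemize}
Both cases are contradictory, which proves the claim. Letting $\epsilon\downarrow0$ and using $h\ge0$ gives $r\le R$ and $u\le R$. This is~\eqref{eq:bounds}, and $T^*=\infty$ by Lemma~\ref{lem:wp}.

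\emph{Step 2: decay.} In~\eqref{eq:diss} we drop the nonnegative term $r(c'-\kappa c^2)$. By \eqref{eq:m} and Lemma~\ref{lem:coer},
\begin{equation}\label{eq:decay}
-\frac{d\cE}{dt}\ge m\av{\kappa\frac{(r-u)^2}{w}+\eta w|\nabla\ph|^2}\ge\rho\,\cE.
\end{equation}
Gr\"onwall's inequality and the lower bound in Lemma~\ref{lem:coer} yield~\eqref{eq:rate}. The statement on $\jfd{f_\alpha}$ follows from Lemma~\ref{lem:loss}.

\emph{Step 3: the two players.} We have
\[
\cE=\kl(q\|p)+\kappa\av{(r-1)\big(h(\ph)-h(\ph_*)\big)}+\kappa\av{\int_{\ph_*}^\ph c\,(1-u)\,d\tau}.
\]
The left side and the first two terms on the right tend to zero, by \eqref{eq:bounds} and Pinsker's inequality. On the range~\eqref{eq:bounds} the last integral is at least $(\ph-\ph_*)^2/C$, so $D_t\to\beta/2$. By \eqref{eq:bounds} and \eqref{eq:decay},
\[
\|\partial_tG\|_{L^2(\Pz)}^2=\eta^2\av{rc^2|\nabla\ph|^2}\le-C\,\frac{d\cE}{dt}.
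\]
Hence $\int_n^{n+1}\|\partial_tG\|_{L^2(\Pz)}\,dt\le C\sqrt{\cE(n)}$, which is summable. So $G_t$ converges, and the law of its limit is $\lim q_t=p$.
\qed

\begin{remark}[The factor $\min\{\eta/\gamma,\eta\lambda\}$]
Linearize \eqref{eq:D}--\eqref{eq:G} at equilibrium along an eigenfunction of $-\Delta_p$ with eigenvalue $\lambda$. As in~\cite{khrulkov}, the exponents solve a quadratic, here $s^2+(\gamma\lambda+bw)s+\eta\lambda bc=0$ with $b,c,w$ evaluated at $\ph_*$. The slower mode decays at rate at most $2\eta\lambda bc/(\gamma\lambda+bw)\le C\min\{\eta/\gamma,\eta\lambda\}$. For fixed losses, $\beta$ and $R$, the global rate~\eqref{eq:rate} thus has the same order as the local one.
\end{remark}

We now check condition~\eqref{eq:ec} for specific systems.

\subsection{VanillaGAN, \boldmath{$\alpha$}-GAN and Shifted L$k$GANs}
For $k>-1$, define the \textbf{power loss} by $\ell(y)=\int_0^y(1-s)^{k-1}ds$. It is the VanillaGAN generator loss for $k=0$, and the $\alpha$-loss with $\alpha>\frac12$ for $k=1-\frac1\alpha$. For $k>0$ it is the shifted L$k$GAN loss of~\cite{veiner}, up to a factor $k$ that can be absorbed into $\eta$.

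\begin{lemma}\label{lem:power}
The power loss is admissible, and \eqref{eq:ec} is equivalent to
\begin{equation}\label{eq:power}
(1+k)y+\frac\eta\gamma\,y(1-y)^k<1\qquad\text{for all }y\in[0,\beta].
\end{equation}
For any $k>-1$ and $\eta,\gamma>0$, this holds for all sufficiently small $\beta$. For $k\ge0$ it suffices that $\beta(1+k+\eta/\gamma)<1$.
\end{lemma}
\pf
We have $\ell\ge0$, $c=D(1-D)^k$ and $c'/c=1-(1+k)D<1$. Admissibility follows from Lemma~\ref{lem:loss}, and dividing \eqref{eq:ec} by $c$ gives~\eqref{eq:power}. The left side of \eqref{eq:power} is continuous and vanishes at $y=0$. For $k\ge0$ it is at most $(1+k+\eta/\gamma)y$.
\qed

For example, Theorem~\ref{thm:main} covers VanillaGAN with $\eta=1$, $\gamma=10$ and the customary label $\beta=0.9$.

\subsection{A Reciprocal-Log GAN}
For power losses, $c$ is of order $1/R$ at the lower end of the range~\eqref{eq:bounds}, and $R$ is typically exponential in $d$. This suggests choosing a loss for which $c$ decays slowly as $\ph\to-\infty$ while \eqref{eq:ec} still holds. We define the \textbf{reciprocal-log loss} by
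\[
\mathcal L(0,\hat y)=\mathcal L(1,1-\hat y)=\frac{1}{\log(1/\hat y)}.
\]

\begin{corollary}\label{cor:rlog}
The reciprocal-log loss is admissible, and it satisfies \eqref{eq:ec} whenever $\beta\le e^{-\eta/\gamma}$. In that case, take the cross-entropy discriminator and $D_0\equiv\beta/2$, and let $\Lambda=\log(e+\|q_0/p\|_\infty)$. Then
\[
\kl(q_t\|p)\le C_\beta\,\Lambda\,\exp\left(-\frac{\min\{\eta/\gamma,\ \eta\lambda\}}{C_\beta\,\Lambda^3}\,t\right),
\]
where $C_\beta$ depends only on $\beta$.
\end{corollary}
\pf
The function $y\mathcal L(1,y)=\int_0^1(1-y)^s\,ds$ has a negative second derivative. Hence the loss is admissible, and $c'<c$ by~\eqref{eq:conc}. With $S=\log(1/D)$, we have
\[
c=\frac{1-D}{S^2},\qquad\frac{c'}{c}=\frac{2(1-D)}{S}-D>\frac{1-D}{S},
\]
since $DS<1-D$. If $D\le\beta\le e^{-\kappa}$, then $S\ge\kappa$ and $\kappa c\le(1-D)/S$. This proves~\eqref{eq:ec}.

The function $1-c'/c$ is continuous and positive for $D\in(0,\beta]$, and it tends to $1$ as $D\to0$. It is therefore at least $1/C_\beta$. It follows that $1-\theta\ge1/C_\beta$ and that $c-c'u/w\ge c-c'\ge c/C_\beta$. Next, $\kappa\ell(\beta)\le1$ and $u(\ph_0)=1$, so $R\le e\|r_0\|_\infty$. On the range~\eqref{eq:bounds} we thus have $S\le C_\beta\Lambda$, which gives $m\ge1/(C_\beta\Lambda^2)$. Finally, $\cE(0)=\kl(q_0\|p)\le\Lambda$. Substituting these bounds in~\eqref{eq:rate} completes the proof.
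\qed

\section{Comparison of the Generator Losses}\label{sec:compare}
The generator's gradient is known to vanish against a confident discriminator~\cite{goodfellow,arjovsky}. We now prove that, for power losses, this effect forces an exponential training time in the coupled dynamics.

Let $p$ be uniform on $\X$, so that $\lambda=1$ in every dimension. Fix a smooth density $\varrho$ on the circle supported in $\{\cos x\ge\frac12\}$. Start from $q_0(x)=\prod_{i=1}^d\varrho(x_i)$ and $D_0\equiv\beta/2$. We write $\mathrm{TV}(q,p)=\frac12\int_\X|q-p|\,d\mu$.

\begin{theorem}\label{thm:sep}
Fix $k>-1$, $\eta,\gamma>0$ and $\beta\le e^{-\eta/\gamma}$ such that \eqref{eq:power} holds. There is a constant $C$, independent of $d$, with the following properties.
\begin{itemize}
\item[(i)] With the reciprocal-log loss and the cross-entropy discriminator, for every $\epsilon\in(0,1)$,
\[
\kl(q_t\|p)\le\epsilon\qquad\text{for all }t\ge Cd^3\log(Cd/\epsilon).
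\]
\item[(ii)] With the power loss and either the cross-entropy or the least squares discriminator,
\[
\mathrm{TV}(q_t,p)\ge1-Ce^{-d/400}\qquad\text{for all }t\le e^{d/100}.
\]
\end{itemize}
\end{theorem}
\pf
Since $\log\|r_0\|_\infty\le Cd$, part (i) follows from Corollary~\ref{cor:rlog}.

For (ii), Theorem~\ref{thm:main} gives $D\le\beta$, $|\ph|\le Cd$ and $0\le\cE(t)\le\cE(0)\le Cd$. By \eqref{eq:power} and compactness of $[0,\beta]$, we have $c'-\kappa c^2\ge c/C$. All other terms in \eqref{eq:diss} are nonnegative, so
\begin{equation}\label{eq:kin}
\int_0^\infty\av{rc|\nabla\ph|^2}dt\le Cd.
\end{equation}

Let $\Sigma(x)=\frac1d\sum_i\cos x_i$, $A=\{\Sigma\ge\frac14\}$ and $\chi=\exp\big(\frac d4(\Sigma-\frac14)\big)$. Then $\chi\ge\mathbf 1_A$ and $|\Delta\chi|\le d\chi$. Hoeffding's lemma gives
\[
\av{\mathbf 1_A}\le\av\chi\le e^{-d/16}e^{d/32}=e^{-d/32}.
\]
Multiplying \eqref{eq:D} by $\chi$ and integrating over $[0,T]\times\X$, we find
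\[
\int_0^T\av{\chi\omega rD}dt=\av{\chi(\ph_0-\ph_T)}+\int_0^T\av{\gamma\ph\Delta\chi+\chi\omega(\beta-D)}dt.
\]
Both discriminators satisfy $(1-\beta)D\le\omega(D)\le1$. Therefore
\begin{equation}\label{eq:small}
\int_0^T\av{\mathbf 1_A\,rD^2}dt\le Cd^2(1+T)e^{-d/32}.
\end{equation}

Let $\zeta=\zeta_0(\Sigma)$, where $\zeta_0:\mathbb R\to[0,1]$ is a fixed smooth function equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Then $\zeta\le\mathbf 1_A$, $|\nabla\zeta|\le C\mathbf 1_A$ and $\av{\zeta r_0}=1$. We have
\begin{align*}
1-\av{\zeta r_T}&\overset{(a)}\le C\int_0^T\av{\mathbf 1_A\,rc|\nabla\ph|}dt\\
&\overset{(b)}\le C\left(\int_0^T\av{rc|\nabla\ph|^2}dt\right)^{1/2}\left(\int_0^T\av{\mathbf 1_A\,rD^2}dt\right)^{1/4}T^{1/4}\\
&\overset{(c)}\le Cd\,(1+T)^{1/2}e^{-d/128},
\end{align*}
where:
\begin{itemize}
\item (a) follows from \eqref{eq:G};
\item (b) is H\"older's inequality, with $c\le CD$ and $\av r=1$;
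\item (c) follows from \eqref{eq:kin} and \eqref{eq:small}.
\end{itemize}
For $T\le e^{d/100}$ the last expression is at most $Ce^{-d/400}$. Since $\mathrm{TV}(q_T,p)\ge\av{\zeta r_T}-\av{\mathbf 1_A}$, the result follows.
\qed

\begin{remark}
The values $k=0$, $\eta=1$, $\gamma=10$, $\beta=0.9$ satisfy the hypotheses. The gain does not come from a hidden rescaling of time, since for both losses $c$ is bounded on $\{D\le\beta\}$ independently of $d$.
\end{remark}

\section{Training Without Label Smoothing}\label{sec:one}
Condition \eqref{eq:ec} cannot hold on all of $\mathbb R$, because it says that the positive function $1/c$ has slope below $-\kappa$. The case $\beta=1$ therefore needs separate arguments.

By a \emph{global weak solution} of the VanillaGAN dynamics we mean a pair $(q,\ph)$ that attains the initial data and satisfies \eqref{eq:D}--\eqref{eq:G} in distributions, with the following regularity. The curve $t\mapsto q_t$ consists of probability densities and is weakly continuous in $L^1$. For every $T$, we have $\ph\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$ and $rD\in L^2((0,T)\times\X)$.

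\begin{theorem}\label{thm:one}
Let $\beta=1$, and fix any $\eta>0$ and any smooth initial data.
\begin{itemize}
\item[(i)] For every $\ell$ and $\omega$ there is a $\gamma_0$ such that, for $\gamma\ge\gamma_0$, the smooth solution is global and $\kl(q_t\|p)\to0$ exponentially fast.
\item[(ii)] For VanillaGAN and every $\gamma>0$, there is a global weak solution along which the Jensen-Shannon divergence between $p$ and $q_t$ tends to zero. The same limit holds for every global smooth solution.
\end{itemize}
\end{theorem}
Part (i) does not require admissibility. It includes the non-saturating loss of~\cite{goodfellow}, which corresponds to $\ell(y)=\log y$.

\smallskip\noindent{\bf Proof of (i).}
Let $K=\|\ph_0\|_\infty+1$ and $R=4\max\{\|r_0\|_\infty,e^K\}$. Let $[0,T)$ be the maximal interval on which the solution exists with $|\ph|<K$ and $r<R$. Constants below do not depend on $\gamma\ge1$. On $[0,T)$ we have $|F|\le C$. The heat semigroup on the compact space $\X$ obeys the standard bound
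\[
\|\nabla e^{\tau\Delta_p}f\|_\infty\le Ce^{-\tau/C}\min\{\|\nabla f\|_\infty,\ \tau^{-1/2}\|f\|_\infty\}.
\]
Duhamel's formula then gives
\begin{equation}\label{eq:flat}
\|\ph(t)\|_\infty\le\|\ph_0\|_\infty+Ct,\qquad\|\nabla\ph(t)\|_\infty\le C\big(e^{-\gamma t/C}+\gamma^{-1}\big).
\end{equation}
Thus $|\ph|\le K-\frac12$ up to a time $t_0>0$ independent of $\gamma$. For $t\ge t_0$ we have $\|\nabla\ph\|_\infty\le C/\gamma$. Since $\av r=1$, the mean $a=\av\ph$ then satisfies
\[
a'=\av F=b(a)(e^{-a}-1)+O(1/\gamma).
\]
For large $\gamma$ this derivative points inward at $a=\pm(K-\frac12)$. Hence $|\ph|\le K-\frac14$ on $[0,T)$.

Next, $e^{\kappa h(\ph)}\to1$ uniformly as $\gamma\to\infty$. For large $\gamma$ we therefore have $\xi<5R/8$ initially, and $r\ge R/2\ge u+e^K$ wherever $\xi\ge5R/8$. At such points, \eqref{eq:xi} and \eqref{eq:flat} give
\[
(\partial_t+v\cdot\nabla)\log\xi\le Ce^{-\gamma t/C}+\frac{C}{\gamma^2}-\frac1{C\gamma}\le Ce^{-\gamma t/C}.
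\]
Integrating along paths yields $\xi\le\frac58Re^{C/\gamma}$, so $r\le3R/4$ for large $\gamma$. By Lemma~\ref{lem:wp}, $T=\infty$.

Since $w=u$ when $\beta=1$, the square bracket in~\eqref{eq:diss} equals $(cu-\kappa c^2r)+c'(r-u)$. For large $\gamma$ the first part is at least $1/C$. For the second part, Young's inequality gives
\[
\eta|c'(r-u)||\nabla\ph|^2\le\frac\kappa2cb(r-u)^2+C\eta\gamma|\nabla\ph|^4,
\]
and $\gamma|\nabla\ph|^2\le C/\gamma$ for $t\ge t_0$. Hence, for large $\gamma$ and $t\ge t_0$,
\[
-\frac{d\cE}{dt}\ge\frac1C\av{\kappa(r-u)^2+\eta|\nabla\ph|^2}.
\]
Lemma~\ref{lem:coer} applies with $\theta=\frac12$ and gives exponential decay.
\qed

\noindent{\bf Proof of (ii).}
Here $b=c=D$ and $F=1-(1+r)D$. We use the system of Lemma~\ref{lem:wp} with $\delta\in(0,1]$. Steps 2 and 3 also apply with $\delta=0$ to any global smooth solution.

\emph{Step 1: global existence for $\delta>0$.} Since $F\le1$, we have $\ph\le\|\ph_0\|_\infty+t$. Thus $r\le\xi\le C_Tr$ for $t<\min\{T,T^*\}$. The bracket in \eqref{eq:xi} now has the extra term $\delta(1-r^3)$. Suppose $\xi$ first reaches a level $N$ before time $T$. By \eqref{eq:grad}, the bracket at that point is at most $C_T(1+N)^2-\delta N^3/C_T$, which is negative for large $N$. This is a contradiction, so $r$ is bounded. Then $\ph$ is bounded below, and $T^*=\infty$.

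\emph{Step 2: uniform estimates.} Let $H=\av{\Phi(r)}+\frac\eta2\av{|\nabla\ph|^2}$. This functional is borrowed from the theory of chemorepulsion~\cite{cieslak}. In its derivative the terms $\pm\eta\av{D\nabla r\cdot\nabla\ph}$ cancel, leaving
\begin{equation}\label{eq:H}
-H'=\eta\gamma\av{(\Delta_p\ph)^2}+\eta\av{(1+r)D(1-D)|\nabla\ph|^2}+\delta\av{r(r^3-1)\log r}.
\end{equation}
(To handle zeros of $r$, differentiate $\av{\Phi(r+\epsilon)}$ and let $\epsilon\downarrow0$.) In particular $\Var\ph\le C$, and for every measurable $B$,
\begin{equation}\label{eq:ui}
\av{r\mathbf 1_B}\le N\av{\mathbf 1_B}+C/\log N,\qquad N\ge e^2.
\end{equation}
Fix $T$ and set $e_\delta=\delta\int_0^T\av{1+r|1-r^3|}dt$. Splitting at $r=N$ and using \eqref{eq:H} gives $e_\delta\le\delta T(1+N^4)+C/\log N$. Hence $e_\delta\to0$ as $\delta\to0$. Take $\delta$ so small that $e_\delta\le\frac14$. Then $|\av r-1|\le e_\delta\le\frac14$ on $[0,T]$. From here on, constants depend on neither $T$ nor $\delta$.

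The mean $a=\av\ph$ satisfies $a'=\av{1-D}-\av{rD}$. By Chebyshev's inequality, $|\ph-a|\le|a|/2$ outside a set of $p$-measure at most $C/a^2$. Together with \eqref{eq:ui}, this shows that $a'<0$ when $a$ is large and $a'>0$ when $-a$ is large. So $|a|\le C$ and $\av{\ph^2}\le C$. Since $F\le1$ and the kernel of $e^{\gamma\Delta_p}$ is bounded, $\ph(t)\le e^{\gamma\Delta_p}\ph(t-1)+1\le C$ for $t\ge1$. Combined with Step~1, this gives $0\le h\le C$ and $D\le C(1-D)$ on $[0,T]$.

The discriminator's objective $V_D=\av{\log D+r\log(1-D)}-\frac\gamma2\av{|\nabla\ph|^2}$ is nonpositive, and
\[
V_D'=\av{(\partial_t\ph)^2}-\eta\av{rD^2|\nabla\ph|^2}-\delta\av{hr(1-r^3)}.
\]
The time integrals of the last two terms are bounded, by \eqref{eq:H} and $e_\delta\le\frac14$. We conclude that
\begin{equation}\label{eq:Gamma}
\int_0^T\Gamma\,dt\le C,\qquad\Gamma\coloneqq\av{(\partial_t\ph)^2+(\Delta_p\ph)^2+(1+r)D(1-D)|\nabla\ph|^2}.
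\end{equation}

\emph{Step 3: small dissipation implies closeness to $p$.} We have $\av{F^2}\le C\Gamma$ and $\Var\ph\le\Gamma/\lambda^2$. The set $B=\{|\ph-a|>1\}$ thus has $p$-measure at most $C\Gamma$. Outside $B$, the identity $r=e^{-\ph}-F/D$ gives $|r-e^{-a}|\le C(|F|+|\ph-a|)$. On $B$ we use~\eqref{eq:ui}. Since also $|e^{-a}-1|\le\av{|r-e^{-a}|}+e_\delta$, we obtain
\begin{equation}\label{eq:close}
\av{(\sqrt r-1)^2}\le\av{|r-1|}\le\varpi(\Gamma)+e_\delta .
\end{equation}
Here $\varpi$ is a continuous increasing function with $\varpi(0)=0$, independent of $T$ and $\delta$.

Changing variables along the flow of $v$ shows that
\[
\frac{d}{dt}\av{\sqrt r}=\frac\eta2\av{\sqrt r\,\big(D\Delta_p\ph+D(1-D)|\nabla\ph|^2\big)}+\frac\delta2\av{\sqrt r\,(1-r^3)}.
\]
The first term is at most $C(\sqrt\Gamma+\Gamma)$ in absolute value. The absolute value of the second has time integral at most $e_\delta$. For $t\in[1,T]$, put $I_t=\int_{t-1}^t\Gamma$ and choose $s\in[t-1,t]$ with $\Gamma(s)\le I_t$. Applying \eqref{eq:close} at time $s$ and integrating from $s$ to $t$ gives
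\begin{equation}\label{eq:hel}
\av{(\sqrt{r_t}-1)^2}\le\varpi(I_t)+C\big(\sqrt{I_t}+I_t+e_\delta\big).
\end{equation}
For a global smooth solution with $\delta=0$, we have $I_t\to0$ by \eqref{eq:Gamma}. Lemma~\ref{lem:loss} then gives the claimed limit.

\emph{Step 4: the limit $\delta\to0$.} We pass to a diagonal subsequence. By \eqref{eq:Gamma}, elliptic regularity and the Aubin-Lions lemma, $\ph^\delta$ converges weakly in $H^1(0,T;L^2)\cap L^2(0,T;H^2)$, strongly in $L^2(0,T;H^1)$, and almost everywhere. The products $r^\delta D^\delta=1-D^\delta-F^\delta$ are bounded in $L^2((0,T)\times\X)$, and $\nabla\ph^\delta$ is bounded in $L^\infty(0,T;L^2)$. For smooth $f$ it follows that
\[
\big|\av{(r^\delta_t-r^\delta_s)f}\big|\le C_{f,T}\big(|t-s|^{1/2}+e_\delta\big).
\]
With the uniform integrability \eqref{eq:ui}, the Arzel\`a-Ascoli argument gives $r_t^\delta\rightharpoonup r_t$ in $L^1$ for every $t$. The limit is weakly continuous and has $\av{r_t}=1$. By Egorov's theorem, $r^\delta D^\delta\rightharpoonup rD$ in $L^1$ in space-time, and hence also in $L^2$. The flux $r^\delta D^\delta\nabla\ph^\delta$ therefore converges in distributions, and the limit is a global weak solution.

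By Helly's theorem we may assume that $\int_0^t\Gamma^\delta$ converges for every $t$ to a nondecreasing function $M(t)$, which is bounded by~\eqref{eq:Gamma}. The left side of \eqref{eq:hel} is convex and continuous on the nonnegative functions in $L^1$, hence weakly lower semicontinuous. So the limit satisfies \eqref{eq:hel} with $e_\delta=0$ and $I_t=M(t)-M(t-1)$. This tends to zero, and Lemma~\ref{lem:loss} completes the proof.
\qed

\section{Conclusion}\label{sec:concl}
We showed that simultaneous training of $\La$-GANs, with a gradient penalty and one-sided label smoothing, converges globally under the inequalities $(\eta/\gamma)c^2<c'\le c$. The right inequality is the convexity of $f_\alpha$ from~\cite{veiner}. The left one links the loss to the hyperparameters. Losses that share the same equilibrium can nonetheless have training times that differ exponentially in the dimension.

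Several questions remain open. For $\beta=1$ and an arbitrary penalty weight, we proved neither uniqueness nor a rate for VanillaGAN, and we did not treat the other losses. We also do not know whether training can fail to converge when \eqref{eq:ec} is violated. Other directions are to extend the analysis to finite samples, discrete steps and finite networks, and to test the reciprocal-log loss on image data.

\appendix
\section{Proof of Lemma~\ref{lem:wp}}\label{app}
By the computation leading to \eqref{eq:xi}, the system is equivalent to
\[
\partial_t\ph-\gamma\Delta\ph=P(x,\ph,\nabla\ph,\xi),\qquad\partial_t\xi+v(\ph,\nabla\ph)\cdot\nabla\xi=Q(\ph,\nabla\ph,\xi).
\]
Here $P=\gamma\nabla\log p\cdot\nabla\ph+F$, the functions $P,v,Q$ are smooth, and $Q$ is $\xi$ times a smooth function. The last fact keeps $\xi\ge0$.

\emph{Local existence.} Given $(\ph,\xi)$, evaluate $P,v,Q$ on this pair and solve the two resulting linear equations, the first by Duhamel's formula and the second by characteristics. If $(\ph,\xi)$ is bounded in $C^{j+1}\times C^j$, then $P,v,Q$ are bounded in $C^j$. The bound $\|\nabla e^{\tau\Delta}f\|_\infty\le C\tau^{-1/2}\|f\|_\infty$ recovers the missing derivative of $\ph$. On a short interval $[0,T]$, the iteration therefore preserves a ball of $L^\infty(0,T;C^2\times C^1)$. It contracts differences in $L^\infty(0,T;C^1\times C^0)$ by a factor $C\sqrt T$. This gives existence and uniqueness, with $T$ depending only on the $C^2\times C^1$ norm of the data.

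For $j\ge2$, once the lower norms are bounded, the estimates for the $C^{j+1}\times C^j$ norm are linear in that norm. By induction and Gr\"onwall's inequality with kernel $\tau^{-1/2}$, the iterates are bounded in each of these norms on the same interval. The solution is thus smooth in $x$, and the equations give smoothness in $t$.

\emph{Gradient bound.} Duhamel's formula gives
\[
\|\nabla\ph(t)\|_\infty\le C+C\int_0^t(t-s)^{-1/2}\big(\|\nabla\ph(s)\|_\infty+\|F(s)\|_\infty\big)ds,
\]
and the same Gr\"onwall inequality yields~\eqref{eq:grad}.

\emph{Continuation.} We use a logarithmic estimate of the type in~\cite{bkm}. Suppose that $T^*<\infty$ and that $\ph$ and $r$ are bounded. Then $\xi$, $\nabla\ph$ and $P$ are bounded. Put
\[
W(t)=\sup_{s\le t}\|\nabla^2\ph(s)\|_\infty,\qquad Y(t)=e+\sup_{s\le t}\|\nabla\xi(s)\|_\infty.
\]
The spatial gradients of $P$ and $Q$ are at most $C(Y+W)$, and that of $v$ is at most $C(1+W)$. Since $\|\nabla^2e^{\tau\Delta}f\|_\infty\le C\min\{\tau^{-1}\|f\|_\infty,\tau^{-1/2}\|\nabla f\|_\infty\}$,
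\[
W\le C+C\int_0^{T^*}\min\Big\{\frac1\tau,\frac{Y+W}{\sqrt\tau}\Big\}d\tau\le C\log(Y+W).
\]
Hence $W\le C\log Y$. Differentiating the transport equation now gives
\[
Y(t)\le C+C\int_0^t(1+W)Y\,ds\le C+C\int_0^tY\log Y\,ds.
\]
So $Y$ and $W$ stay bounded on $[0,T^*)$. The local result extends the solution beyond $T^*$, which is a contradiction.
\qed

\end{document}
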